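\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\title{Extended Argmin-Theorems without tightness of the processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study countably many nets of stochastic processes on Polish spaces whose finite-dimensional distributions converge jointly. We give a necessary and sufficient condition for the minimizing points and minimal values to converge to the product of the limiting argmin-sets and the limiting values. It replaces the tightness assumption in a theorem of Ferger and Rosar, and the conclusion extends from rectangles to all closed sets. For sums of independent processes with a non-degenerate Gaussian, compound Poisson or mixed limit, the condition reduces to a scalar one: stochastically bounded minimizers converge as soon as the minimal value converges in distribution. No entropy, envelope or moment assumption is involved.
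\end{abstract}

\section{Introduction}

Let $\xi_n$ minimize a stochastic process $X_n$, and suppose that $X_n$ approaches a process $X$ in some distributional sense. An Argmin-theorem transfers this convergence to the points $\xi_n$. Kim and Pollard (1990) \cite{KP} and van der Vaart and Wellner (1996) \cite{VW} assume weak convergence for the topology of uniform convergence on compacta and a unique minimizer of $X$. Cox (2022) \cite{Cox} lets the domain vary with $n$. If the set $A(X)$ of all minimizing points is not a singleton, one can work with its smallest and largest element, as in Ferger (2004) \cite{F04} and Seijo and Sen (2011) \cite{SS}. Alternatively, Ferger (2015) \cite{F15} shows that convergence in the Skorokhod-space $D(\R^d)$ and stochastic boundedness of $(\xi_n)$ give
\[
\limsup_{n}\PP(\xi_n\in F)\le \PP(A(X)\cap F\ne\emptyset)\quad\text{for all closed }F.
\]

Our starting point is Theorem 3 of Ferger and Rosar (2025) \cite{FR}. It concerns minimizers $\xi_{\alpha,j}$ of $k$ nets $(X_\alpha^{(j)})$ in $D(\R^{d_j})$, together with a further net $(\sigma_\alpha)$ in a Polish space. The assumptions are:
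\begin{itemize}
\item[(i)] each net $(X^{(j)}_\alpha)$ is tight;
\item[(ii)] the finite-dimensional distributions converge, jointly with $\sigma_\alpha$;
\item[(iii)] the minimizers are stochastically bounded.
\end{itemize}
The conclusion is that
\begin{equation}\label{FR}
\limsup_\alpha\PP(\xi_{\alpha,j}\in F_j\ \forall j,\ \sigma_\alpha\in B)\le
\PP(A(X^{(j)})\cap F_j\neq\emptyset\ \forall j,\ \sigma\in B)
\end{equation}
for closed $F_j$ and $\sigma$-continuity sets $B$, with a companion lower bound for open rectangles.

Several substitutes for (i) are known in the case of one process. Amiri and Dachian (2026) \cite{AD} use the $M_1$-topology on the line. Ferger (2026) \cite{F26} uses epi-convergence in distribution on locally compact spaces, which he characterizes by the joint laws of the infima over finitely many balls. Salinetti and Wets (1986) \cite{SW}, Knight (1999) \cite{Kn} and Gersch (2006) \cite{Ge} obtain epi-convergence from the finite-dimensional distributions under conditions of equi-lower semicontinuity. All these assumptions control the trajectories near every point of the parameter space. For convex processes such control is automatic, see Hjort and Pollard \cite{HP} and Ferger (2021) \cite{F21}.

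In this paper we keep (ii) and determine what is needed in place of (i). We admit countably many nets, Polish parameter spaces, approximate minimizers and arbitrary measurable trajectories. Write $m_\alpha$ and $m$ for the vectors of minimal values. Theorem \ref{main} gives a condition, to be checked for each $j$ separately, under which
\begin{equation}\label{introclosed}
\limsup_\alpha\PP\big((\xi_\alpha,m_\alpha,\sigma_\alpha)\in F\big)\le
\PP\Big(\Big(\prod_jA(X^{(j)})\times\{(m,\sigma)\}\Big)\cap F\ne\emptyset\Big)
\end{equation}
for \emph{every} closed set $F$. The condition is also necessary once the values of the processes on a countable dense set are adjoined to $\sigma_\alpha$. The bound \eqref{introclosed} is best possible and does not follow from the inequalities for rectangles (Remark \ref{sharp}). The theorem of \cite{FR} is a special case (Remark \ref{contains}).

Our principal result is Theorem \ref{scalar}. It deals with processes that can be split into independent summands, as the criterion functions of M-estimators can. If the limit is non-degenerate and the minimizers are stochastically bounded, then the condition of Theorem \ref{main} turns out to be \emph{equivalent} to
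\begin{equation}\label{introM}
\limsup_\alpha\PP(\inf X_\alpha<x)\le\PP(\inf X\le x)\quad\text{for all }x\in\R .
\end{equation}
So tightness in a function space is replaced by a one-sided bound for one real random variable. The processes need not converge in any of the topologies above, and without independence the statement is false (Remark \ref{examples}). The reason behind it is the following. A narrow dip of $X_\alpha$ that produces a spurious minimizer survives when a small part of the summands is drawn anew. With positive probability it then falls below the regular minimum, which \eqref{introM} forbids.

In Section 3 we treat criterion functions built from i.i.d.\ observations. The admissible limits include the type arising in regression with break-points. We also show that, under differentiability in quadratic mean alone, a $\sqrt n$-consistent maximum likelihood estimator is efficient whenever the likelihood ratio test keeps its nominal levels asymptotically.

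Some of our tools have well-known origins. The link between capacity inequalities and selections is due to Artstein (1983) \cite{Ar}. Replacing one summand by an independent copy is familiar from the inequality of Efron and Stein (1981) \cite{ES}. Locating an optimizer by differentiating the optimal value appears in Pimentel (2014) \cite{Pi}, and our condition on the Gaussian part is that of Lemma 2.6 in \cite{KP}.

\section{Extended Argmin-Theorems}

Let $(E,d)$ be a complete separable metric space with open balls $B(t,r)$. For $f:E\to(-\infty,\infty]$ put
\[
\bar f(t):=\sup_{r>0}\inf_{B(t,r)}f,\qquad A(f):=\{t\in E:\bar f(t)=\inf f\}.
\]
For $f\in D(\R^d)$ this is the argmin-set used in \cite{F15,FR}. Probability spaces are complete and are enlarged when necessary. A \emph{process} is a jointly measurable map $\Omega\times E\to(-\infty,\infty]$. By the projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, the projection to $\Omega$ of a measurable subset of $\Omega\times E$ is measurable, and on it the subset has a measurable selection. This covers the infima and hitting events below. The compact space $\overline\R$ carries the metric $\varrho(x,y):=|\arctan x-\arctan y|$.

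A \emph{limit process} is a real-valued process $X$, given together with a countable dense set $D\subseteq E$, such that almost surely (a.s.) $X$ is locally bounded from below and
\[
\inf_GX=\inf_{G\cap D}X\quad\text{for all open }G\subseteq E.
\]
Then $m:=\inf X$ and $A(X)$ are determined by the restriction $X|_D$, and $A(X)\neq\emptyset$ forces $m>-\infty$. Continuous and c\`adl\`ag processes qualify for every $D$. Of the approximating processes $X_\alpha$ we only require that $m_\alpha:=\inf X_\alpha$ is a.s.\ finite.

Random points $\xi_\alpha$ are \emph{approximate minimizers} if $\bar X_\alpha(\xi_\alpha)-m_\alpha\to0$ in probability. They are \emph{stochastically precompact} if
\[
\inf_{T\subseteq E\text{ finite}}\ \limsup_\alpha\PP(d(\xi_\alpha,T)\ge\delta)=0\quad\text{for all }\delta>0 .
\]
In $\R^d$ this is stochastic boundedness. A \emph{cluster point} is a limit in distribution along a subnet. Lemma \ref{subnet} in the appendix provides cluster points. By the transfer theorem \cite[Theorem 6.10]{Ka}, a cluster point can be realized on an enlargement of any space that already carries some of its coordinates.

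We begin by showing that a one-sided bound for an infimum implies joint convergence.

\begin{proposition}\label{joint}
Let $X_\alpha|_D\law X|_D$ in $\overline\R^D$ and let $G\ne\emptyset$ be open. If
\begin{equation}\tag{M$_G$}
\limsup_\alpha\PP\big(\inf_GX_\alpha<x\big)\le\PP\big(\inf_GX\le x\big)\quad\text{for all }x\in\R,
\end{equation}
then $(\inf_GX_\alpha,X_\alpha|_D)\law(\inf_GX,X|_D)$.
\end{proposition}

\begin{proof}
The state space is compact, so it suffices to identify an arbitrary cluster point $(y,X|_D)$. By the Portmanteau-Theorem $y\le X(t)$ a.s.\ for each $t\in G\cap D$. Hence $y\le\inf_GX$ a.s. The same theorem and (M$_G$) give $\PP(y<x)\le\PP(\inf_GX\le x)$. Letting $x\downarrow x_0$ we get $\PP(y\le x_0)\le\PP(\inf_GX\le x_0)$. Thus $\PP(y\le x_0<\inf_GX)=0$ for every rational $x_0$, and $y=\inf_GX$ a.s.
\end{proof}

Now let $J$ be a finite or countable set. For $j\in J$ let $X^{(j)}_\alpha$ be processes on $E_j$ with infima $m_{\alpha,j}$. Let $X^{(j)}$ be a limit process with dense set $D_j$ and infimum $m_j$. Further, let $\sigma_\alpha,\sigma$ be random variables in a Polish space. Convergence of the finite-dimensional distributions means that, in the product topology,
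\begin{equation}\label{fidi}
W_\alpha:=\big(\sigma_\alpha,(X_\alpha^{(j)}|_{D_j})_{j\in J}\big)\law W:=\big(\sigma,(X^{(j)}|_{D_j})_{j\in J}\big).
\end{equation}
We write $m_\alpha=(m_{\alpha,j})_{j}$, $m=(m_j)_j$ and
\[
C:=\prod_{j\in J}A(X^{(j)})\times\{(m,W)\}.
\]

\begin{theorem}\label{main}
Assume \eqref{fidi}, and let $\xi_\alpha=(\xi_{\alpha,j})_{j}$ be any random points in $\prod_jE_j$. The following are equivalent.
\begin{itemize}
\item[(a)] \emph{(Grid condition.)} For all $j\in J$ and $\delta>0$,
\[
\sup_{T\subseteq D_j\text{ finite}}\liminf_\alpha\PP\big(\exists\,t\in T:\ d(t,\xi_{\alpha,j})<\delta,\ X^{(j)}_\alpha(t)<m_{\alpha,j}+\delta\big)=1 .
\]
\item[(b)] Every subnet has a further subnet along which $(\xi_\alpha,m_\alpha,W_\alpha)\law(\xi,m,W)$ for some $\xi$ with $\xi_j\in A(X^{(j)})$ a.s.\ for all $j$.
\item[(c)] Each $(\xi_{\alpha,j})$ is stochastically precompact, and for all closed $F$ and open $G$ in the product space
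\begin{align*}
\limsup_\alpha\PP\big((\xi_\alpha,m_\alpha,W_\alpha)\in F\big)&\le\PP(C\cap F\ne\emptyset),\\
\liminf_\alpha\PP\big((\xi_\alpha,m_\alpha,W_\alpha)\in G\big)&\ge\PP(C\subseteq G).
\end{align*}
\item[(d)] For each $j$ the net $(\xi_{\alpha,j})$ is stochastically precompact and, with $w_{\alpha,j}:=(m_{\alpha,j},X_\alpha^{(j)}|_{D_j})$ and $w_j:=(m_j,X^{(j)}|_{D_j})$,
\[
\limsup_\alpha\PP(\xi_{\alpha,j}\in F,\ w_{\alpha,j}\in B)\le\PP(A(X^{(j)})\cap F\ne\emptyset,\ w_j\in B)
\]
for all closed $F\subseteq E_j$ and all $w_j$-continuity sets $B$.
\end{itemize}
\end{theorem}

\begin{proof}
Whenever $j$ is fixed, we drop it from the notation.

(a)$\Rightarrow$(b). By (a) each $(\xi_{\alpha,j})$ is stochastically precompact. So by Lemma \ref{subnet} every subnet has a cluster point $(\xi,m^*,W)$. Fix $j$. As in Proposition \ref{joint}, $m^*\le m$ a.s. If we replace $<$ by $\le$ in (a), the event is described by a closed set. The Portmanteau-Theorem therefore shows that a.s., for every rational $\delta>0$, some $t\in D$ satisfies $d(t,\xi)\le\delta$ and $X(t)\le m^*+\delta$. Consequently $\bar X(\xi)\le m^*\le m\le\bar X(\xi)$.

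(b)$\Rightarrow$(a). Suppose (a) fails for some $j$ and $\delta$. Let $N_{\alpha,T}$ be the complement of the event in (a). It decreases in $T$. There is an $\eta>0$ such that for every index $\beta$ and every finite $T$ we find $\alpha(\beta,T)\ge\beta$ with $\PP(N_{\alpha(\beta,T),T})\ge\eta$. With the product order on the pairs $(\beta,T)$ this defines a subnet. Along it, $\PP(N_{\alpha,T})\ge\eta$ eventually, for each fixed $T$. Pass to a further subnet as in (b). The event $N_{\alpha,T}$ is described by a closed set, so its counterpart for the limit has probability at least $\eta$. Let $T\uparrow D$. Then, with probability at least $\eta$, we have $X\ge m+\delta$ on $B(\xi,\delta)\cap D$. This contradicts $\xi\in A(X)$.

(a) and (b)$\Rightarrow$(c). Precompactness follows from (a). Choose a subnet along which the probabilities of $F$ tend to their upper limit, and a further subnet as in (b). The upper limit is then at most $\PP((\xi,m,W)\in F)\le\PP(C\cap F\ne\emptyset)$. Taking complements gives the bound for open sets.

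(c)$\Rightarrow$(d). Apply (c) to the closed set defined by $\xi_j\in F$, $w_j\in\overline B$, and use $\PP(w_j\in\partial B)=0$.

(d)$\Rightarrow$(b). Again every subnet has a cluster point $(\xi,m^*,W)$. Fix $j$. The choice $F=E$, applied to $B$ and to its complement, gives $w_\alpha\law w$. So $(m^*,X|_D)$ has the law of $(\inf_DX,X|_D)$, whence $m^*=m$ a.s. For a ball $O=B(c,r)$ and an open $w$-continuity set $B$, the Portmanteau-Theorem and (d) give
\[
\PP(\xi\in O,\ w\in B)\le\PP(A(X)\cap\overline O\ne\emptyset,\ w\in B).
\]
Both sides are finite measures in $B$. Every open set is an increasing union of open continuity sets. Hence the inequality holds for all open $B$ and, by outer regularity, for all Borel sets $B$. Choose $B$ such that $\{w\in B\}=\{\inf_{B(c,2r)\cap D}X>m\}$. Then the right side vanishes. Thus a.s., for all $c\in D$ and rational $r>0$, $\xi\in B(c,r)$ implies $\inf_{B(c,2r)}X=m$. It follows that $\bar X(\xi)=m$.
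\end{proof}

The inequality in (d) is \eqref{FR} for $k=1$ and one particular adjoined variable. So no assumption weaker than (a) can deliver the conclusion of \cite{FR} for that variable.

\begin{remark}\label{sharp}
The conclusion cannot be improved. Let $\xi$ be any random point with $\xi_j\in A(X^{(j)})$ a.s.\ for all $j$. The processes $X^{(j)}+n^{-1}\min\{1,d(\cdot,\xi_j)\}$ converge uniformly to $X^{(j)}$ and have the unique minimizer $\xi_j$. Hence every limit permitted by (b) occurs, in the c\`adl\`ag case even under (i)--(iii). If $\xi$ is selected so that $(\xi,m,W)\in F$ whenever this is possible, then the first bound in (c) is attained.

Bounds on rectangles carry less information. Let a random set be equal to $\{0\}\times\{0,1\}$, $\{0,1\}\times\{0\}$ and $\{0,1,2\}^2$ with probabilities $\frac14,\frac14,\frac12$. Let $P$ be uniform on $(0,0),(1,1),(0,2),(2,0)$. A rectangle containing $(0,0)$ is hit surely. Any other rectangle meeting $\{0,1,2\}^2$ has $P$-mass at most $\frac12$ and is hit with probability at least $\frac12$. A rectangle containing one of the two small sets contains $(0,0)$, and one containing both also contains $(1,1)$. So $P$ satisfies the upper and the lower bound on all rectangles. Yet $\{(1,1),(0,2),(2,0)\}$ has mass $\frac34$ and is hit with probability $\frac12$.
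\end{remark}

\begin{corollary}\label{unique}
Assume \eqref{fidi} and the grid condition. If $A(X^{(j)})=\{\xi_j\}$ a.s.\ for all $j$, then $(\xi_\alpha,m_\alpha,\sigma_\alpha)\law(\xi,m,\sigma)$.
\end{corollary}

\begin{proof}
All limits in (b) have the same law.
\end{proof}

The grid condition involves one process at a time. From now on we therefore omit $j$ and assume $X_\alpha|_D\law X|_D$. The following criterion uses only one-dimensional laws.

\begin{corollary}\label{base}
Suppose that the open sets $G$ satisfying \emph{(M$_G$)} form a base of the topology of $E$. Then all stochastically precompact approximate minimizers satisfy the grid condition.
\end{corollary}

\begin{proof}
Extract a countable base $\mathcal G$ from the given one. Every subnet has a cluster point of $(\xi_\alpha,m_\alpha,(\inf_GX_\alpha)_{G\in\mathcal G},X_\alpha|_D)$. By Proposition \ref{joint} it has the form $(\xi,m^*,(\inf_GX)_{G\in\mathcal G},X|_D)$, and $m^*\le m$ as before. If $\xi_\alpha\in G$, then $\inf_GX_\alpha\le\bar X_\alpha(\xi_\alpha)$. Hence for $\delta>0$
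\[
\PP\big(\xi\in G,\ \inf_GX>m^*+\delta\big)\le\limsup_\alpha\PP\big(\bar X_\alpha(\xi_\alpha)>m_\alpha+\delta\big)=0 .
\]
So $\bar X(\xi)\le m^*\le m$ a.s., which is (b).
\end{proof}

\begin{remark}\label{contains}
Theorem 3 of \cite{FR} follows. Its assumption (ii), or the variant (ii*), gives \eqref{fidi} for suitable countable dense sets $D_j$, by Lemma 12 in \cite{FR}. Together with (i) it gives $X_\alpha\law X$ in $D(\R^d)$ for each $j$, by Proposition 1 in \cite{FR}. Skorokhod convergence is locally uniform convergence after time changes tending to the identity. Therefore
\begin{equation}\label{lower}
f_n\to f\ \text{ and }\ t_n\to t\quad\Longrightarrow\quad\liminf_nf_n(t_n)\ge\bar f(t).
\end{equation}
So for $r'>r$ the closure of $\{f:\inf_{B(c,r)}f<x\}$ lies in $\{f:\inf_{B(c,r')}f\le x\}$, and
\[
\limsup_\alpha\PP\big(\inf_{B(c,r)}X_\alpha<x\big)\le\PP\big(\inf_{B(c,r')}X\le x\big).
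\]
Let $r$ be a continuity point of the monotone function $r\mapsto\EE\arctan\inf_{B(c,r)}X$. Then $\inf_{B(c,r')}X\uparrow\inf_{B(c,r)}X$ a.s.\ as $r'\downarrow r$, and (M$_G$) holds for $G=B(c,r)$. These balls form a base. By (iii) and Corollary \ref{base} we obtain (c). The two inequalities of \cite{FR} are the cases $F_1\times\dots\times F_k\times\overline B$ and $G_1\times\dots\times G_k\times\mathring B$, with the other coordinates unrestricted. Only \eqref{lower} was used here, so the argument also covers $M_1$-convergence and epi-convergence in distribution on $\R^d$.
\end{remark}

We now show that for sums of independent processes the single set $G=E$ is enough. We consider limit processes of the form
\begin{equation}\label{ID}
X(t)=b(t)+N(t)+\int\phi(z,t)\,\Pi(dz).
\end{equation}
Here $b$ is a continuous function and $N$ is a centered Gaussian process with continuous trajectories and covariance $K$. Further, $\Pi$ is an independent Poisson process on a Polish space with $\sigma$-finite intensity $\Lambda$. The real function $\phi$ is jointly measurable, and for every $t$ we assume two things. There is a neighbourhood of $t$ on which $\phi(z,\cdot)$ vanishes for all $z$ outside a set of finite measure, and $\phi(\cdot,s)\to\phi(\cdot,t)$ in $\Lambda$-measure as $s\to t$. The cases $N=0$ and $\Lambda=0$ are allowed.

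For $\lambda\in[0,1]$ let $X^{[\lambda]}$ be the process built in the same way from $(\lambda b,\lambda K,\lambda\Lambda)$. It is continuous in probability. For fixed $t$, the laws of $X^{[\lambda]}(t)$ are those of a L\'evy process at time $\lambda$.

We call $(X_\alpha)$ \emph{divisible} if for every $L\ge2$ we can write $X_\alpha=V_{\alpha,1}+\dots+V_{\alpha,L}$, where the summands are processes with respect to independent $\sigma$-algebras, $V_{\alpha,l}|_D\law X^{[1/L]}|_D$, and
\begin{equation}\label{cont}
\lim_{r\downarrow0}\limsup_\alpha\sup_{s,s'\in B(t,r)}\EE\,\varrho\big(V_{\alpha,l}(s),V_{\alpha,l}(s')\big)=0\quad\text{for all }t\in E\text{ and all }l.
\end{equation}
The supremum stands outside the expectation, so \eqref{cont} concerns two-dimensional distributions only. For i.i.d.\ sums, divisibility follows from finite-dimensional convergence along convergent arguments (Theorem \ref{iid}).

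\begin{proposition}\label{variational}
Let $X$ be a limit process of the form \eqref{ID} with $m>-\infty$ a.s. Let $(X_\alpha)$ be divisible and satisfy \emph{(M$_E$)}. Let $\xi_\alpha$ be approximate minimizers and let $(\xi,X|_D)$ be a cluster point of $(\xi_\alpha,X_\alpha|_D)$. Then
\begin{equation}\label{VI}
\inf_D(X+g)\le m+g(\xi)\quad\text{a.s.}
\end{equation}
for each of the following functions:
\begin{itemize}
\item[(1)] $g=cK(s,\cdot)$ with $c\in\R$ and $s\in D$;
\item[(2)] $g=g_z:=\sum_{i=1}^q\phi(z_i,\cdot)$, for every $q\in\mathbb N$ and $\Lambda^q$-almost every $z=(z_1,\dots,z_q)$.
\end{itemize}
\end{proposition}

\begin{proof}
We work along a subnet that yields the cluster point. For each $\alpha$ and $n$ select a random point of $B(\xi_\alpha,1/n)$ at which $X_\alpha\le\bar X_\alpha(\xi_\alpha)+1/n$. Index these points by the pairs $(\alpha,n)$ with the product order. They have the same joint limit with $X_\alpha|_D$. So we may assume that
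\begin{equation}\label{true}
X_\alpha(\xi_\alpha)-m_\alpha\to0\quad\text{in probability}.
\end{equation}

\emph{Step 1: resampling.} Fix $L$. On the product of the probability space with itself, let $V'_{\alpha,l}$ be the summands evaluated at the second coordinate. For $R\subseteq\{1,\dots,L\}$ put
\[
X_\alpha^R:=\sum_{l\notin R}V_{\alpha,l}+\sum_{l\in R}V'_{\alpha,l},\qquad m_\alpha^R:=\inf X^R_\alpha .
\]
Since the $\sigma$-algebras of the summands are independent, $(m^R_\alpha,X_\alpha^R|_D)$ has the same law as $(m_\alpha,X_\alpha|_D)$. Evaluating at $\xi_\alpha$ gives
\begin{equation}\label{finite}
m_\alpha^R\le\sum_{l\notin R}V_{\alpha,l}(\xi_\alpha)+\sum_{l\in R}V'_{\alpha,l}(\xi_\alpha).
\end{equation}
Pass to a further subnet along which $\xi_\alpha$ and all of $V_{\alpha,l}|_D$, $V'_{\alpha,l}|_D$, $V_{\alpha,l}(\xi_\alpha)$, $V'_{\alpha,l}(\xi_\alpha)$, $m_\alpha^R$ converge jointly. Denote the limits of $V_{\alpha,l}|_D$ and $V_{\alpha,l}(\xi_\alpha)$ by $V_l$ and $v_l\in\overline\R$. Then $X=\sum_lV_l$ on $D$, and the law of $(\xi,X|_D)$ is the given one, whatever $L$ is.

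Independence is preserved under weak limits. So we may realize the limits of the $V'_{\alpha,l}|_D$ as restrictions of independent copies $V'_l$ of $X^{[1/L]}$ that are independent of $(\xi,(V_l,v_l)_l)$. Define $X^R$ on $D$ in analogy to $X_\alpha^R$. By Proposition \ref{joint} the limit of $m_\alpha^R$ is $\inf_DX^R$, which has the law of $m$. By Lemma \ref{evaluation} the limit of $V'_{\alpha,l}(\xi_\alpha)$ is $V'_l(\xi)$.

These limits are finite. So \eqref{finite}, with $R$ the complement of $\{l\}$, shows that $v_l>-\infty$ a.s. Addition is continuous on $(-\infty,\infty]^L$, and thus \eqref{true} gives $\sum_lv_l=m$. In particular all $v_l$ are finite. With $v_R:=\sum_{l\in R}v_l$, the limit of \eqref{finite} reads
\begin{equation}\label{ghost}
\inf_DX^R\le m-v_R+\sum_{l\in R}V'_l(\xi)\quad\text{a.s.}
\end{equation}

\emph{Step 2: some $v_l$ is small.} By \eqref{ghost},
\[
v_R\le Y_R:=m-\inf_DX^R+\sum_{l\in R}V'_l(\xi).
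\]
Here $\inf_DX^R$ has the law of $m$. The last sum has the law of $X^{[\lambda]}(\xi)$, with $\lambda=|R|/L$ and $\xi$ independent of $X^{[\lambda]}$. For each $t$ the family $(X^{[\lambda]}(t))_{0\le\lambda\le1}$ is bounded in probability. By dominated convergence the $Y_R$ are therefore bounded in probability, uniformly in $L$ and $R$. From $v_R+v_{R^c}=m$ we get
\[
|v_R-v_{R^c}|=2\max\{v_R,v_{R^c}\}-m\le2\max\{Y_R,Y_{R^c}\}-m.
\]
Hence
\[
\kappa(M):=\sup_{L,R}\PP(|v_R-v_{R^c}|\ge M)\to0\quad\text{as }M\to\infty.
\]
Choose $R$ uniformly at random, independently of everything else. Given $(v_l)$, the difference $v_R-v_{R^c}$ is a Rademacher sum with second moment $S^2:=\sum_lv_l^2$ and fourth moment at most $3S^4$. By the Paley--Zygmund inequality its modulus is at least $S/2$ with conditional probability at least $3/16$. It follows that $\PP(S\ge2M)\le\frac{16}3\kappa(M)$, and so
\[
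\frac1L\sum_{l=1}^L\EE\min\{1,v_l^2\}\le\frac{16}{3}\kappa(M)+\frac{4M^2}L .
\]
Let $L\to\infty$ and then $M\to\infty$. We find indices $l=l(L)$ such that $v_l\to0$ in probability as $L\to\infty$.

\emph{Step 3: shifting the new summand.} For this $l$, inequality \eqref{ghost} with $R=\{l\}$ is the case $g=0$ of
\begin{equation}\label{shift}
\inf_D\big(X-V_l+V'_l+g\big)\le m-v_l+V'_l(\xi)+g(\xi)\quad\text{a.s.}
\end{equation}
Condition on $(\xi,(V_i,v_i)_i)$. The case $g=0$ becomes an almost sure statement about the Gaussian part $N'$ and the Poisson process $\Pi'$ of $V'_l$. The law of $N'+cK(s,\cdot)$ has a density proportional to $\exp(cLN'(s))$ with respect to that of $N'$. This gives \eqref{shift} for the functions in (1). By the multivariate Mecke equation \cite[Theorem 4.4]{LP}, a property that $\Pi'$ has a.s.\ is shared a.s.\ by $\Pi'+\sum_{i\le q}\delta_{z_i}$ for $\Lambda^q$-almost every $z$. With Fubini's theorem this gives \eqref{shift} for the functions in (2). We discard the union over $L$ of the exceptional sets of $z$.

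\emph{Step 4: the limit $L\to\infty$.} Fix $g$. Let $a:=\inf_D(X+g)$, and let $a_L$ be the left side of \eqref{shift}. Let $a^T$ and $a_L^T$ be the corresponding minima over a finite set $T\subseteq D$. The pairs $(a,a^T)$ and $(a_L,a_L^T)$ have the same law, so
\[
\EE\varrho(a_L,a)\le2\,\EE\varrho(a^T,a)+\EE\varrho(a^T_L,a^T).
\]
The last term tends to zero as $L\to\infty$, because $V_l(t)$ and $V'_l(t)$ tend to zero in probability for each $t\in T$. Letting $T\uparrow D$ we obtain $\EE\varrho(a_L,a)\to0$. Also $V_l'(\xi)\to0$ in probability, by independence and dominated convergence. Now \eqref{shift} yields
\[
\arctan a-\arctan(m+g(\xi))\le\varrho(a_L,a)+|v_l|+|V'_l(\xi)|.
\]
The right side tends to zero in probability, while the law of the left side does not depend on $L$. This proves \eqref{VI}.
\end{proof}

To deduce $\xi\in A(X)$ we need enough functions $g$. Let $E=E_\Pi\times E_N$ with points $t=(t_\Pi,t_N)$, where either factor may be a single point. The following conditions concern the limit only. The last two say that the Gaussian part distinguishes the second coordinates and the jumps distinguish the first ones.
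\begin{itemize}
\item[(N1)] A.s., every sequence $(t_n)$ with $X(t_n)\to m$ has a convergent subsequence.
\item[(N2)] $\operatorname{Var}(N(s)-N(t))>0$ whenever $s_\Pi=t_\Pi$ and $s_N\ne t_N$.
\item[(N3)] Either $E_\Pi$ is a point, or for all $t\in E$ and $r>0$ there are $q\in\mathbb N$, $c>0$ and a set of positive $\Lambda^q$-measure whose elements $z$ satisfy
\[
g_z(s)\ge g_z(t)+c\,\1\{d(s_\Pi,t_\Pi)\ge r\}\quad\text{for all }s\in E.
\]
\end{itemize}
In $\R^d$, (N1) holds for coercive $X$.

\begin{theorem}\label{scalar}
Let $X$ be a limit process of the form \eqref{ID} satisfying \emph{(N1)--(N3)}. Let $(X_\alpha)$ be divisible, and let $\xi_\alpha$ be stochastically precompact approximate minimizers. Then the grid condition holds if and only if
\begin{equation}\label{M}
\limsup_\alpha\PP(m_\alpha<x)\le\PP(m\le x)\quad\text{for all }x\in\R.
\end{equation}
Consequently, if \eqref{fidi} holds and every component $j\in J$ is of this kind, then statements \emph{(a)--(d)} of Theorem \ref{main} are equivalent to $m_{\alpha,j}\law m_j$ for each $j$.
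\end{theorem}

\begin{proof}
The grid condition implies (b), hence $m_\alpha\law m$, hence \eqref{M}.

Conversely assume \eqref{M}. By (N1), $A(X)\ne\emptyset$ and $m>-\infty$ a.s. By Lemma \ref{subnet} and Proposition \ref{joint}, every subnet of $(\xi_\alpha,m_\alpha,X_\alpha|_D)$ has a cluster point of the form $(\xi,m,X|_D)$. In view of (b) we have to show that $\xi\in A(X)$ a.s.

We first find $\tau\in A(X)$ with $\tau_\Pi=\xi_\Pi$. This is trivial if $E_\Pi$ is a point. Otherwise, Proposition \ref{variational} and Fubini's theorem show that a.s.\ the inequality in \eqref{VI} holds for $g_z$, for all $q$ and $\Lambda^q$-almost all $z$. Fix such an outcome and $r>0$. By (N3) with $t=\xi$, some $z$ satisfies both that inequality and the one in (N3). Therefore
\[
\inf_{s\in D}\big(X(s)+c\,\1\{d(s_\Pi,\xi_\Pi)\ge r\}\big)\le m.
\]
So the infimum of $X$ over $\{s:d(s_\Pi,\xi_\Pi)<r\}$ equals $m$, for every $r>0$. We obtain a minimizing sequence whose first coordinates tend to $\xi_\Pi$, and (N1) provides $\tau$.

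Next let $s\in D$ with $K(s,s)>0$. Put $\gamma:=N(s)/K(s,s)$ and
\[
\psi(c):=\inf_D\big(X+(c-\gamma)K(s,\cdot)\big),\quad c\in\R.
\]
The random concave function $\psi$ is independent of the non-degenerate normal variable $\gamma$, and $\psi(\gamma)=m$ is finite. Hence a.s.\ $\psi$ is finite Lebesgue-almost everywhere, and then everywhere by concavity. It is differentiable outside a countable set, so by independence it is a.s.\ differentiable at $\gamma$. Moreover a.s.
\[
\psi(\gamma+c)\le\psi(\gamma)+cK(s,t)\quad\text{for all rational }c\text{ and all }t\in\{\xi\}\cup A(X).
\]
For $t=\xi$ this is \eqref{VI}. For $t\in A(X)$ it follows from the continuity of $K(s,\cdot)$. Letting $c\to0$ from both sides gives $K(s,\xi)=\psi'(\gamma)=K(s,\tau)$. If $K(s,s)=0$, then $K(s,\cdot)=0$ and again $K(s,\xi)=K(s,\tau)$.

Thus a.s.\ $K(\cdot,\xi)=K(\cdot,\tau)$ on $D$, and by continuity on $E$. It follows that $K(\xi,\xi)-2K(\xi,\tau)+K(\tau,\tau)=0$. Since $\xi_\Pi=\tau_\Pi$, condition (N2) gives $\xi=\tau\in A(X)$.
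\end{proof}

\section{Application}

For each $n$ let $Z_{n,1},\dots,Z_{n,n}$ be i.i.d.\ observations. The rescaled criterion function of an M-estimator has the form
\[
X_n(t)=\sum_{i=1}^nf_n(Z_{n,i},t),\quad t\in E,
\]
with jointly measurable $(-\infty,\infty]$-valued $f_n$. As before, $m_n=\inf X_n$ is a.s.\ finite. We assume that
\begin{equation}\label{moving}
\big(X_n(t_{n,1}),\dots,X_n(t_{n,p})\big)\law\big(X(t_1),\dots,X(t_p)\big)
\end{equation}
for all $p$ and all deterministic sequences $t_{n,i}\to t_i$. This is a limit theorem for sums of i.i.d.\ random vectors.

\begin{theorem}\label{iid}
Let $X$ be a limit process of the form \eqref{ID} satisfying \emph{(N1)--(N3)}. Assume \eqref{moving}, and let $\xi_n$ be stochastically precompact approximate minimizers. Then \eqref{M} holds if and only if
\[
\limsup_n\PP\big((\xi_n,m_n)\in F\big)\le\PP\big((A(X)\times\{m\})\cap F\ne\emptyset\big)\quad\text{for all closed }F\subseteq E\times\overline\R .
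\]
In that case the grid condition is fulfilled.
\end{theorem}

\begin{proof}
The choice $F=E\times[-\infty,x]$ gives \eqref{M}. For the rest, by Theorems \ref{scalar} and \ref{main} it suffices to prove divisibility. Split the sample into $L$ blocks of sizes $n_l$ with $n_l/n\to1/L$, and let $V_{n,l}$ be the block sums.

Fix sequences $t_{n,i}\to t_i$, $i\le p$. By \eqref{moving}, the probability that some summand is infinite at one of these points tends to zero. So we may replace infinite values by $0$. Let $\varphi_n$ be the characteristic function of the resulting vector for one observation. Then $\varphi_n^n\to e^{\Psi}$ locally uniformly, where $\Psi$ is the L\'evy exponent of $(X(t_i))_{i\le p}$. On each ball $\varphi_n$ eventually has no zeros, and the continuous logarithms satisfy $n\log\varphi_n\to\Psi$, cf.\ \cite[Lemma 7.7]{Sa}. Hence $\varphi_n^{n_l}\to e^{\Psi/L}$. This is \eqref{moving} for $V_{n,l}$ and $X^{[1/L]}$.

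In particular $V_{n,l}|_D\law X^{[1/L]}|_D$, and $\EE\varrho(V_{n,l}(s_n),V_{n,l}(s'_n))\to0$ whenever $s_n\to t$ and $s_n'\to t$. The latter implies \eqref{cont}, because a failure of \eqref{cont} would produce two such sequences along which the expectation does not tend to zero.
\end{proof}

\begin{remark}\label{examples}
In each of the following examples \eqref{moving}, \eqref{M} and (N1) hold.

(1) \emph{Functional convergence is not needed.} Let the observations be pairs $(y,z)$ of independent variables, standard normal and uniform on $[0,\frac14]$ respectively. Put
\[
f_n((y,z),t)=\frac{(t^2-1)^2}n-\frac{ty}{\sqrt n}-\frac12\1\{n\text{ even},\ z\le t<z+n^{-4}\}.
\]
The limit is $X(t)=(t^2-1)^2-t\Gamma$ with $\Gamma$ standard normal. With probability tending to one the $n$ short intervals are disjoint. On $[0,\frac12]$ we have $X-\frac12>-|\Gamma|\ge m$, so the dips then leave the minimum and the minimizer unchanged. Theorem \ref{iid} applies. But $(X_n)$ is not tight in $D(\R)$. It has no epi-limit in distribution either, since the odd terms tend to $X$ and the even ones to $X-\frac12\1_{[0,1/4]}$.

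(2) \emph{Independent summands are needed.} Let $X(t)=t^2-t\Gamma$, and let $\vartheta$ be independent of $\Gamma$ and uniform on $[0,1]$. Put $X_n=m$ on $[\vartheta,\vartheta+1/n)$ and $X_n=X$ elsewhere. Then $\vartheta$ minimizes $X_n$, but $\vartheta\notin A(X)$ a.s.

(3) \emph{Condition (N2) is needed.} Take observations uniform on $[0,1]$ and $f_n(z,t)=t^2/n-t^2\1\{z\le t<z+n^{-4}\}$. The limit is $t^2$. With probability tending to one, $m_n=0$ and the first observation is a minimizer.

(4) \emph{Condition (N3) is needed.} Take $E=[0,\infty)$, observations uniform on $[0,n]$, and $f_n(z,t)=\1\{z\le t\}-\1\{z+1\le t<z+1+1/n\}$. The limit is a Poisson process with first jump time $T_1$. We have $m_n=m=0$ and $A(X)=[0,T_1]$. If the two smallest observations are more than $1$ apart, then the smallest one plus $1$ is a minimizer. This leads to the limit $T_1+1$ on an event of probability $e^{-1}$.
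\end{remark}

In regression with $k$ break-points, as studied in Section 3 of \cite{FR}, the break-points have compound Poisson limits and the levels have an independent normal limit. For the criterion in all parameters, the corresponding type of limit is
\begin{equation}\label{step}
X(u,a)=\sum_{i=1}^kZ^{(i)}(u_i)+\tfrac12a^\top Qa-a^\top\Gamma,\qquad(u,a)\in\R^k\times\R^p.
\end{equation}
Here $Q$ is positive definite and $\Gamma$ is centered normal with non-singular covariance. The $Z^{(i)}$ are two-sided compound Poisson processes that tend to $\infty$ in both directions, and $\Gamma,Z^{(1)},\dots,Z^{(k)}$ are independent.

\begin{corollary}\label{confidence}
Assume \eqref{moving} with the limit \eqref{step}, where each $Z^{(i)}$ has jumps of both signs on each half-line. Let $\xi_n$ be stochastically bounded approximate minimizers. If \eqref{M} holds, then
\[
\liminf_n\PP(\xi_n\in G)\ge\PP\Big(\prod_{i=1}^kA(Z^{(i)})\times\{Q^{-1}\Gamma\}\subseteq G\Big)\quad\text{for all open }G\subseteq\R^{k+p}.
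\]
\end{corollary}

\begin{proof}
Code a jump of $Z^{(i)}$ of size $w$ at $x$ by $z=(i,x,w)$, and put $\phi(z,(u,a))=w(\1\{x\le u_i\}-\1\{x\le0\})$. Then \eqref{step} is a c\`adl\`ag process of the form \eqref{ID}. Take $E_\Pi=\R^k$ with the maximum-norm and $E_N=\R^p$. Conditions (N1) and (N2) are clear. For (N3), choose $c>0$ such that jumps $w<-c$ and $w>c$ both have positive intensity, for every $i$ and on each half-line. Given $u$ and $r$, take for each $i$ one jump $w<-c$ in $(u_i-r,u_i)$ and one jump $w>c$ in $(u_i,u_i+r)$. These configurations have positive $\Lambda^{2k}$-measure and satisfy the inequality in (N3). Finally, $A(X)$ is the product set in the assertion. Apply Theorem \ref{iid} to the complement of $G\times\overline\R$.
\end{proof}

This yields asymptotic confidence regions of arbitrary shape. For instance, a strip $G=\{c_1<u_2-u_1<c_2\}$ gives an interval for the distance between two break-points. Note also that \eqref{M} passes from a criterion function to any smoothed version of it, because averaging over the parameter cannot decrease the infimum. By contrast, continuous processes that satisfy \eqref{moving} with the limit \eqref{step} are never tight in the Skorokhod-space.

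Our last result concerns a case in which the law of $m$ is classical. Let $p_\theta(z)$ be finite, jointly measurable densities indexed by an open set $\Theta\subseteq\R^d$. Let $Z_1,Z_2,\dots$ be i.i.d.\ with density $p_{\theta_0}$.

\begin{corollary}\label{mle}
Let the model be differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and non-singular information matrix $I$. Let $\hat\theta_n$ be maximum likelihood estimators with $\sqrt n(\hat\theta_n-\theta_0)=O_\PP(1)$. Suppose that $\lambda_n:=2\sum_{i\le n}\log(p_{\hat\theta_n}/p_{\theta_0})(Z_i)$ satisfies
\begin{equation}\label{level}
\limsup_n\PP(\lambda_n>x)\le\PP(\chi^2_d>x)\quad\text{for all }x>0.
\end{equation}
Then
\[
\sqrt n(\hat\theta_n-\theta_0)=I^{-1}\Delta_n+o_\PP(1),\qquad\Delta_n:=n^{-1/2}\sum_{i=1}^n\dot\ell(Z_i).
\]
\end{corollary}

\begin{proof}
Put $f_n(z,t)=-\log(p_{\theta_0+t/\sqrt n}/p_{\theta_0})(z)$, and $f_n(z,t)=\infty$ if $\theta_0+t/\sqrt n\notin\Theta$. By \cite[Theorem 7.2]{vdV}, $X_n(t_n)=\frac12t^\top It-t^\top\Delta_n+o_\PP(1)$ whenever $t_n\to t$, and $\Delta_n\law\Delta$, a centered normal vector with covariance $I$. So \eqref{moving} holds with $X(t)=\frac12t^\top It-t^\top\Delta$, and \eqref{fidi} holds with $\sigma_n=\Delta_n$. Conditions (N1)--(N3) hold with $E_\Pi$ a point. Since $\lambda_n=-2m_n$ and $-2m=\Delta^\top I^{-1}\Delta$ is $\chi_d^2$-distributed, \eqref{level} is \eqref{M}. Theorem \ref{iid} and Corollary \ref{unique} give $(\sqrt n(\hat\theta_n-\theta_0),\Delta_n)\law(I^{-1}\Delta,\Delta)$, which implies the assertion.
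\end{proof}

Assumption \eqref{level} cannot be omitted. Take the normal location model with unit variance and $\theta_0=0$, and for $\theta>0$ multiply the density at the single point $z=\theta$ by $e$. The estimator is then either the sample mean $\bar Z_n$ or the positive observation nearest to it, so it is $\sqrt n$-consistent. On the event $-1<\sqrt n\bar Z_n<0$ it equals the smallest positive observation, up to an event of vanishing probability. There it is of order $1/n$, and the expansion fails.

\appendix
\section{Appendix}

Here we prove two facts about nets that were used in Section 2. The first is a form of Prokhorov's theorem, cf.\ Theorem 1.3.9 in \cite{VW}.

\begin{lemma}\label{subnet}
In a complete separable metric space, every net that converges in distribution is stochastically precompact. Given countably many stochastically precompact nets in such spaces, with a common index set, every subnet has a further subnet along which they converge jointly in distribution.
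\end{lemma}

\begin{proof}
If $\zeta_\alpha\law\zeta$, then $\limsup_\alpha\PP(d(\zeta_\alpha,T)\ge\delta)\le\PP(d(\zeta,T)\ge\delta)$. The right side tends to zero as $T$ increases to a countable dense set.

For the second claim, let $E$ be one of the spaces and let $D\subseteq E$ be countable and dense. The map $\iota(t)=(\min\{1,d(t,s)\})_{s\in D}$ embeds $E$ in $[0,1]^D$. Let $\hat E$ be the closure of the image. The product of the spaces $\hat E$ is compact and metrizable, so the embedded nets converge jointly along a further subnet. Let $x$ be the component of the limit in $\hat E$. In the definition of precompactness we may take $T\subseteq D$, and the sets $\{\min_{s\in T}x_s\le\delta\}$ are closed. Hence $\inf_{s\in D}x_s=0$ a.s. Every point of $\hat E$ satisfies
\[
|x_s-\min\{1,d(s,s')\}|\le x_{s'}\quad\text{for all }s,s'\in D.
\]
So a sequence $(s_n)$ with $x_{s_n}\to0$ is Cauchy, and its limit $t$ satisfies $x=\iota(t)$. Thus the joint limit lies a.s.\ in the product of the sets $\iota(E)$. By the Portmanteau-Theorem the convergence holds in that subspace.
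\end{proof}

\begin{lemma}\label{evaluation}
Let the processes $V_\alpha$ satisfy \eqref{cont}, with $V_\alpha$ independent of the random point $\zeta_\alpha$. Let $V$ be a real-valued process that is continuous in probability and independent of $\zeta$. If $(\zeta_\alpha,V_\alpha|_D,V_\alpha(\zeta_\alpha))\law(\zeta,V|_D,y)$, then $y=V(\zeta)$ a.s.
\end{lemma}

\begin{proof}
Given $\eta>0$, cover $E$ by countably many open balls $B_i$ with
\[
\limsup_\alpha\sup_{s,s'\in B_i}\EE\varrho(V_\alpha(s),V_\alpha(s'))\le\eta\quad\text{and}\quad\sup_{s,s'\in B_i}\EE\varrho(V(s),V(s'))\le\eta .
\]
Choose $s_i\in B_i\cap D$ and a continuous partition of unity $(\chi_i)$ subordinate to $(B_i)$. By weak convergence and independence,
\[
\EE\big[\chi_i(\zeta)\varrho(y,V(s_i))\big]=\lim_\alpha\EE\big[\chi_i(\zeta_\alpha)\varrho(V_\alpha(\zeta_\alpha),V_\alpha(s_i))\big]\le\eta\,\EE\chi_i(\zeta).
\]
By independence also $\EE[\chi_i(\zeta)\varrho(V(\zeta),V(s_i))]\le\eta\,\EE\chi_i(\zeta)$. Summing over $i$ gives $\EE\varrho(y,V(\zeta))\le2\eta$, and $\eta$ was arbitrary.
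\end{proof}

\end{document}
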